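\documentclass[conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage[noend]{algorithmic}
\usepackage[ruled]{algorithm}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{\LARGE\bf The Price of Delay-agnostic Asynchronous Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous decentralized gradient descent (DGD) converges under arbitrary delays with a step-size that ignores them. However, its fixed point is biased, and a step-size that makes the bias small also makes the method slow. This paper determines how far this conflict can be resolved. We consider all smooth, anonymous and clock-free rules in which a node broadcasts $p$ vectors, with unrestricted local computation and private memory. For strongly convex consensus problems with a fixed condition number, on networks with spectral gap $1/\chi$, the optimal number of epochs to reach accuracy $\eps$ under unknown delays is, up to constant factors,
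\[
\big(\chi(\eps^{-1/p}-1)+\sqrt{\chi}\big)\ln(1/\eps).
\]
A cascade of $p$ DGD iterations attains this bound under total asynchrony. The matching lower bound covers nonlinear rules and uses only bounded, in-order delays. Hence asynchronous DGD is optimal for $p=1$, and the optimal communication cost of a delay-agnostic rule is the square of the synchronous one.
\end{abstract}

\section{Introduction}

In distributed optimization, the nodes of a network minimize the sum of their costs by exchanging messages with their neighbors. The synchronous version of this problem is well understood. If the costs are smooth and strongly convex with a fixed condition number, and the spectral gap is $1/\chi$, then accuracy $\eps$ takes order $\sqrt\chi\ln(1/\eps)$ rounds, with one vector per message \cite{scaman}.

Asynchronous methods let each node update with whatever information it has. Several of them converge to the exact optimum, but their parameters depend on the delays \cite{twu,tian,even}. Wu, Liu, Magn\'usson and Johansson \cite{wu,wu2} showed that DGD \cite{yuan} and its adapt-then-combine variant need no such knowledge. These iterations are contractions in a block-wise maximum norm. They use no counters, time stamps or routing structure, and they converge from any state under total asynchrony.

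Their weakness, noted in \cite{wu}, is inexactness. With step-size $\alpha$, the bias is of order $\alpha\chi$ and the time constant is of order $1/\alpha$. Accuracy $\eps$ therefore takes order $(\chi/\eps)\ln(1/\eps)$ epochs, where an epoch is the asynchronous analogue of a round. Both the logarithmic dependence on $\eps$ and the square-root dependence on $\chi$ are lost. Is this a defect of DGD, or must every rule of this kind pay for ignoring the delays?

We answer this question for every message size. Define
\begin{equation}\label{eq:law}
\Phi(p,\chi,\eps)=\big(\chi(\eps^{-1/p}-1)+\sqrt\chi\big)\ln(1/\eps).
\end{equation}
The contributions are the following.
\begin{enumerate}
\item We give a method that broadcasts $p$ vectors, is a block-wise maximum norm contraction with delay-free parameters, and reaches accuracy $\eps$ in $O(\Phi)$ epochs under total asynchrony. For $p=1$, it is the asynchronous DGD of \cite{wu}.
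\item We prove that \emph{every} smooth, anonymous and clock-free rule that broadcasts $p$ vectors needs $\Omega(\Phi)$ epochs. The rule may be nonlinear, use any local oracle, and be tuned to the network and to $\eps$. For fixed $p$ and small $\eps$, the bound already holds on rings.
\item We deduce that the least possible product of message size and number of epochs is of order $\chi\ln^2(1/\eps)$, the square of the synchronous optimum.
\end{enumerate}
The bounds match up to a factor that depends only on the condition number. They concern rules of the kind studied in \cite{wu}, and do not apply to protocols that restore synchrony with round counters.

Section II defines the problem and the class of methods. Section III introduces the new algorithm. Section IV states the bounds and compares them with earlier work, and Section V concludes. The proofs are in the Appendix.

\subsection*{Notation and Preliminaries}
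We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-one vector and $\otimes$ for the Kronecker product. The second largest eigenvalue of a symmetric matrix $W$ is $\lambda_2(W)$, and $F^*$ is the convex conjugate of $F$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\section{Problem Formulation and Delay-agnostic Methods}

\subsection{Consensus Optimization}
Let $\mc G=(\mc V,\mc E)$ be a connected undirected graph on $n$ nodes, and let $\mc N_i$ be the set of neighbors of node $i$. Node $i$ knows $f_i:\R^d\to\R$. The nodes seek the solution $x^\star$ of
\begin{equation}\label{eq:prob}
\underset{x\in\R^d}{\operatorname{minimize}}~\sum_{i\in\mc V}f_i(x).
\end{equation}
They use an averaging matrix $W=(w_{ij})$. This is a symmetric stochastic matrix whose off-diagonal entries are positive on $\mc E$ and zero elsewhere.

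\begin{assumption}\label{asm:f}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}\label{asm:W}
We have $w_{ii}\ge1/2$ for all $i$, and $\lambda_2(W)\le1-1/\chi$, where $\chi\ge8$.
\end{assumption}

Replacing $W$ by $(I+W)/2$ enforces the condition on $w_{ii}$ and only halves the spectral gap. We put $\kappa=L/\mu$ and measure errors by
\[
\operatorname{err}(\bx)=\Big(\frac1n\sum_{i\in\mc V}\|x_i-x^\star\|^2\Big)^{1/2},
\]
relative to the initial scale $R=\max_i\|\nabla f_i(0)\|/\mu$.

\subsection{Asynchrony and Epochs}
We use the model of \cite{bt,wu}. An index $k=0,1,\dots$, unknown to the nodes, orders the events. Node $i$ is activated at the indices $k\in\mc K_i$. It then holds the message that neighbor $j$ had at index $s_{ij}^k\in[0,k]$. Its own state is current, so $s_{ii}^k=k$. The sets $\mc K_i$ and the indices $s_{ij}^k$ form the \emph{schedule}.

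\begin{assumption}[total asynchrony]\label{asm:total}
Each $\mc K_i$ is infinite, and $s_{ij}^k\to\infty$ as $k\to\infty$ for all $j\in\mc N_i$.
\end{assumption}

As in \cite{mish,wu2}, we measure time in epochs. Let $k_0=0$. Let $k_{m+1}$ be the least integer such that, for every $k\ge k_{m+1}$, each node $i$ has been activated before $k$, and its last such activation $k'$ satisfies $s_{ij}^{k'}\ge k_m$ for all $j\in\mc N_i\cup\{i\}$. Under Assumption \ref{asm:total}, every $k_m$ is finite. If each node is activated at least once in any $B+1$ consecutive steps and the delays are at most $D$, then $k_m\le m(B+D+1)$.

\subsection{Methods that Broadcast $p$ Vectors}

\begin{definition}\label{def:method}
In a \emph{$p$-vector method}, node $i$ holds a private state $z_i$ of any finite dimension, initialized as $z_i^0=Z(f_i)$. It broadcasts $y_i=Y(z_i;f_i)\in\R^{pd}$ and outputs $x_i=X(z_i;f_i)\in\R^d$. For $k\in\mc K_i$,
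\begin{equation}\label{eq:rule}
z_i^{k+1}=\Psi\Big(z_i^k,\big\{(w_{ij},y_j^{s_{ij}^k})\big\}_{j\in\mc N_i};f_i\Big),
\end{equation}
and $z_i^{k+1}=z_i^k$ otherwise. The maps $Z,Y,X,\Psi$ must satisfy three conditions. The last two concern only the scalar costs $f_i(x)=\frac\mu2(x-b_i)^2$.
\begin{enumerate}
\item \emph{Anonymous:} all nodes use the same maps, and the second argument of $\Psi$ is an unordered multiset.
\item \emph{Clock-free:} if all $b_i=0$, the initial states form an equilibrium of \eqref{eq:rule}.
\item \emph{Smooth:} at this equilibrium, the maps are differentiable as functions of the state, the messages and $b_i$.
\end{enumerate}
\end{definition}

The maps may otherwise depend on $f_i$, $W$, $\mu$, $L$ and the target accuracy in any way. The definition includes both algorithms of \cite{wu}. It also includes the direct asynchronous implementations of gradient tracking and of momentum, proximal and Newton-type broadcast rules with constant parameters, started at the origin.

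A method \emph{reaches accuracy $\eps$ in $T$ epochs} on $W$, where $T\ge1$ is an integer, if
\begin{equation}\label{eq:goal}
\operatorname{err}(\bx^k)\le\eps R,\qquad\forall k\ge k_T,
\end{equation}
for every $d$, all costs satisfying Assumption \ref{asm:f}, and every schedule satisfying Assumption \ref{asm:total}. One method has to serve all schedules, which is the meaning of \emph{delay-agnostic}. Let $T^\star(p,\chi,\eps)$ be the least $T$ such that, on each $W$ satisfying Assumption \ref{asm:W}, some $p$-vector method reaches accuracy $\eps$ in $T$ epochs.

\section{Asynchronous Cascaded DGD}

DGD is biased because the local gradients $\nabla f_i(x^\star)$ do not vanish. Its fixed point nevertheless provides estimates of these gradients, and the estimates sum to zero. Subtracting the corresponding linear terms from the costs leaves Problem \eqref{eq:prob} unchanged and reduces the bias of a second run of DGD. A delay-agnostic node cannot tell when the first run is over. We therefore execute all runs at the same time, each feeding the next.

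Node $i$ holds $p$ \emph{stages} $x_{i,1},\dots,x_{i,p}\in\R^d$ and a copy $x_{ij,l}$ of each stage of each neighbor $j$. Put $g_{i,l}=\nabla f_i(x_{i,l})$ for $l\ge1$ and $g_{i,0}=g_{i,-1}=0$. When activated, the node updates all stages simultaneously by
\begin{equation}\label{eq:cascade}
\begin{split}
x_{i,l}\leftarrow{}&w_{ii}x_{i,l}+\sum_{j\in\mc N_i}w_{ij}x_{ij,l}\\
&-\alpha\big(g_{i,l}-(1+\beta)g_{i,l-1}+\beta g_{i,l-2}\big),
\end{split}
\end{equation}
where $\alpha>0$ and $\beta\in[0,1)$. The momentum $\beta$ acts across stages and not across time. Algorithm \ref{alg} gives the implementation. It is a $p$-vector method.

\begin{algorithm}[tb]
\caption{Asynchronous cascaded DGD at node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Initialization:} set all $x_{i,l}$ and $x_{ij,l}$ to $0$.
\FOR{each activation}
\STATE for each $j\in\mc N_i$, overwrite $(x_{ij,l})_{l=1}^p$ with the last message received from $j$, if there is one.
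\STATE compute $g_{i,1},\dots,g_{i,p}$ and apply \eqref{eq:cascade}.
\STATE broadcast $(x_{i,l})_{l=1}^p$ and output $x_{i,p}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The optimality gap of the fixed point decreases geometrically along the cascade.

\begin{lemma}\label{lem:gap}
Suppose that Assumptions \ref{asm:f}--\ref{asm:W} hold. Let $(\bx_1,\dots,\bx_p)$ be a fixed point of \eqref{eq:cascade}, where $\bx_l\in\R^{nd}$ collects stage $l$ of all nodes.
\begin{enumerate}
\item If $\beta=0$, then $\operatorname{err}(\bx_p)\le2\kappa R(\alpha L\chi)^p$.
\item If $\beta=\frac{1-\tau}{1+\tau}$ with $\tau=(1+\alpha L\chi)^{-1/2}$, then $\operatorname{err}(\bx_p)\le3\kappa Re^{-\tau p/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:gap}.
\end{proof}

Given a budget of $p$ vectors and $\eps\in(0,1)$, put $\bar\ell=\ln(8\kappa/\eps)$. If $p\le4\bar\ell$, we use $p$ stages with
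\begin{equation}\label{eq:tune1}
\alpha=\frac{e^{-\bar\ell/p}}{L\chi},\qquad\beta=0.
\end{equation}
If $p>4\bar\ell$, we put $\tau=\max\{2\bar\ell/p,\sqrt{2/\chi}\}$ and use $\lceil2\bar\ell/\tau\rceil\le p$ stages with
\begin{equation}\label{eq:tune2}
\alpha=\frac{\tau^{-2}-1}{L\chi},\qquad\beta=\frac{1-\tau}{1+\tau}.
\end{equation}
None of these parameters involves the delays.

\section{Convergence Analysis}

We first state the guarantee for Algorithm \ref{alg}.

\begin{theorem}[upper bound]\label{thm:upper}
Suppose that Assumptions \ref{asm:f}--\ref{asm:total} hold, $0<\alpha\le1/(2L)$ and $\beta\in[0,1)$. Then \eqref{eq:cascade} has a unique fixed point $(\hat x_{i,l})$ and converges to it from any initial state. From the zero state,
\begin{equation}\label{eq:rate}
\|x_{i,p}^k-\hat x_{i,p}\|\le2R(6\kappa)^{p-1}\Big(1-\frac{\alpha\mu}2\Big)^m
\end{equation}
for all $i$ and $k\ge k_m$. With the choices \eqref{eq:tune1}--\eqref{eq:tune2}, Algorithm \ref{alg} reaches accuracy $\eps$ in at most
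\begin{equation}\label{eq:upper}
C\kappa\ln(6\kappa)\,\Phi\big(p,\chi,\eps/(8\kappa)\big)
\end{equation}
epochs.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The next theorem shows that no method in Definition \ref{def:method} has a better dependence on $p$, $\chi$ and $\eps$.

\begin{theorem}[lower bound]\label{thm:lower}
Let $p\ge1$.
\begin{enumerate}
\item For all $\chi\ge8$ and $0<\eps\le10^{-4}$, there is a matrix $W$ satisfying Assumption \ref{asm:W} on which every $p$-vector method needs at least $c\,\Phi(p,\chi,\eps)$ epochs to reach accuracy $\eps$.
\item Consider a ring with an even number $n\ge2p+4$ of nodes and edge weights $1/4$. If $0<\eps\le(10^9p^4)^{-p}$, every $p$-vector method needs at least
\[
c\,p^{-4}n^2\eps^{-1/p}\ln(1/\eps)
\]
epochs to reach accuracy $\eps$.
\end{enumerate}
Both bounds hold even if \eqref{eq:goal} is required only for the scalar costs $\frac\mu2(x-b_i)^2$, and only for schedules with bounded delays and in-order delivery in which all nodes update at every step.
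\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The reason is that a node does not know how many times it will update before fresh messages arrive. Averaging over this number removes the dynamics of its private memory, including momentum and integrators. Only a feedback loop through the $p$ broadcast vectors remains. The output is then governed by rational functions of degree $p$ in the eigenvalues of the network, and the growth of such functions is limited.

Since $\Phi(p,\chi,\eps/(8\kappa))/\Phi(p,\chi,\eps)$ is bounded by a function of $\kappa$ for $\eps\le10^{-4}$, the two theorems give the main result.

\begin{theorem}[optimal complexity]\label{thm:main}
There is a constant $C_\kappa$, depending only on $\kappa$, such that for all $p\ge1$, $\chi\ge8$ and $0<\eps\le10^{-4}$,
\[
c\,\Phi(p,\chi,\eps)\le T^\star(p,\chi,\eps)\le C_\kappa\Phi(p,\chi,\eps).
\]
\end{theorem}

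\begin{table}[htb]
\centering
\caption{Optimal number of epochs for fixed $\kappa$.}\label{tab}
\begin{tabular}{c|c}
\hline
Message size $p$ & Order of $T^\star$\\
\hline
$1$ & $\chi\eps^{-1}\ln(1/\eps)$\\
$1\le p\le\ln(1/\eps)$ & $\chi\eps^{-1/p}\ln(1/\eps)$\\
$\ln(1/\eps)\le p\le\sqrt\chi\ln(1/\eps)$ & $\chi\ln^2(1/\eps)/p$\\
$p\ge\sqrt\chi\ln(1/\eps)$ & $\sqrt\chi\ln(1/\eps)$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} lists the regimes. Three consequences stand out. First, asynchronous DGD is optimal among one-vector methods, while a second vector already improves $1/\eps$ to $1/\sqrt\eps$. Second, no fixed message size gives linear convergence per epoch to the exact optimum on all networks, or even on all rings. Third, since $p(\eps^{-1/p}-1)\ge\ln(1/\eps)$,
\begin{equation}\label{eq:square}
p\,T^\star(p,\chi,\eps)\ge c\big(\sqrt\chi\ln(1/\eps)\big)^2,
\end{equation}
and this order is attained throughout the third row of the table. On the synchronous schedule, the single-step dual accelerated method of \cite{scaman} is a one-vector method that needs only order $\sqrt\chi\ln(1/\eps)$ rounds. The square in \eqref{eq:square} is therefore caused by the unknown delays, and not by Definition \ref{def:method} alone.

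\subsection{Comparison with Related Methods}

We know of no earlier lower bound that relates accuracy, message size and time for delay-agnostic rules. The closest work falls into five groups.

\noindent\textbf{\emph{delay-free parameters}}: For smooth strongly convex costs, the guarantees in \cite{wu,wu2} correspond to the first row of Table \ref{tab}. Our contraction estimate for a single stage follows their approach, which rests on \cite{bt}. The method of \cite{mish} is exact, but it relies on a central server.

\noindent\textbf{\emph{delay-dependent parameters}}: The methods in \cite{twu,tian,even} are exact on general networks when they are tuned to the delays. For a single objective and a fixed delay, \cite{dream} shows that classical momentum loses its acceleration in $\kappa$, and restores it with delay-dependent parameters. These tunings need not work for all schedules, so they do not conflict with Theorem \ref{thm:lower}.

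\noindent\textbf{\emph{cascades and multipliers}}: Cascades of linear filters were used in \cite{frances} to reduce the steady-state error of dynamic average consensus. The stages at the fixed point of \eqref{eq:cascade} are the first $p$ iterates of the method of multipliers \cite{rock} or of its accelerated form \cite{guler}, which \cite{ideal} applies to synchronous decentralized optimization. Accordingly, Lemma \ref{lem:gap} uses known arguments. What is new is that these iterates can be computed together by one totally asynchronous contraction, and that doing so is optimal.

\noindent\textbf{\emph{lower bounds}}: The order $\sqrt\chi\ln(1/\eps)$ is the synchronous bound \cite{scaman}. Chazan and Miranker \cite{chazan} characterize the asynchronous convergence of a given linear iteration. Olshevsky and Tsitsiklis \cite{ols} prove an $\Omega(n^2)$ bound for synchronous smooth averaging rules whose entire state is one number. We borrow from them the idea of linearizing a smooth rule. Theorem \ref{thm:lower} allows any private memory and any message size.

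\noindent\textbf{\emph{protocols outside Definition \ref{def:method}}}: With round counters, a synchronizer \cite{awer} can emulate a synchronous method. With identifiers, the nodes can build a spanning tree. Theorem \ref{thm:lower} does not cover such protocols, nonsmooth rules, or rules that send different messages to different neighbors.

\section{Conclusion}

We have determined the optimal trade-off between accuracy, time and message size for smooth, anonymous and clock-free broadcast rules under unknown delays. The slow convergence of asynchronous DGD at high accuracy cannot be avoided with one vector per message, and a cascade of DGD iterations is optimal for every message size. The optimal dependence on $\kappa$ remains open, as does the trade-off for neighbor-specific messages.

\appendix
\subsection{Proof of Lemma \ref{lem:gap}}\label{app:gap}

Let $F(\bx)=\sum_if_i(x_i)$, $\bL=(I-W)\otimes I_d$ and $\bx^\star=\mathbf1\otimes x^\star$. The range $\mc S$ of $\bL$ consists of the vectors whose blocks sum to zero, and $\bL\succeq I/\chi$ on $\mc S$. Put $\bg^\star=\nabla F(\bx^\star)\in\mc S$. Strong convexity gives $\|x^\star\|\le R$, so
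\begin{equation}\label{eq:gstar}
\|\bg^\star\|\le\sqrt n(\mu R+LR)\le2\sqrt n\,LR.
\end{equation}
With $\bg_l=\nabla F(\bx_l)$ and $\bg_0=\bg_{-1}=0$, the fixed point equations are
\begin{equation}\label{eq:fp}
\bg_l=\bg_{l-1}+\beta(\bg_{l-1}-\bg_{l-2})-\bL\bx_l/\alpha.
\end{equation}
In particular, every $\bg_l$ lies in $\mc S$.

\subsubsection{The case $\beta=0$}
Let $\Delta_l=\bg_l-\bg^\star$, and let $\mathbf e$ be the projection of $\bx_l-\bx^\star$ onto $\mc S$. Then \eqref{eq:fp} reads $\Delta_l+\bL\mathbf e/\alpha=\Delta_{l-1}$. By co-coercivity and $\Delta_l\in\mc S$,
\begin{equation}\label{eq:coco}
\|\Delta_l\|^2/L\le\langle\Delta_l,\bx_l-\bx^\star\rangle=\langle\Delta_l,\mathbf e\rangle.
\end{equation}
Taking the inner product of the fixed point equation with $\mathbf e$ therefore gives $\|\mathbf e\|\le\alpha\chi\|\Delta_{l-1}\|$. By \eqref{eq:coco}, $\|\Delta_l\|\le L\|\mathbf e\|\le\alpha L\chi\|\Delta_{l-1}\|$. Hence
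\[
\|\bx_p-\bx^\star\|\le\|\Delta_p\|/\mu\le(\alpha L\chi)^p\|\bg^\star\|/\mu,
\]
and \eqref{eq:gstar} proves the claim.

\subsubsection{The accelerated case}
We apply Nesterov's argument \cite{nest} to the dual problem. The function $\phi(v)=F^*(-\bL^{1/2}v)$ is $\sigma$-strongly convex on $\mc S$, with $\sigma=1/(L\chi)$. Note that $\sigma\alpha/(\sigma+\alpha)=\alpha\tau^2$. Define $v_l,v^\star\in\mc S$ by $\bg_l=-\bL^{1/2}v_l$ and $\bg^\star=-\bL^{1/2}v^\star$. Then $\nabla\phi(v_l)=-\bL^{1/2}\bx_l$ for $l\ge1$, and $\nabla\phi(v^\star)=0$.

Fix $l\ge1$ and put $\bar v=v_{l-1}+\beta(v_{l-1}-v_{l-2})$. By \eqref{eq:fp}, the vector $h=\nabla\phi(v_l)$ equals $\alpha(\bar v-v_l)$. For every $v\in\mc S$,
\begin{align}
\phi(v)&\ge\phi(v_l)+\langle h,v-\bar v\rangle+\frac{\|h\|^2}\alpha+\frac\sigma2\Big\|v-\bar v+\frac h\alpha\Big\|^2\nonumber\\
&\ge\phi(v_l)+\langle h,v-\bar v\rangle+\frac{\|h\|^2}{2\alpha}+\frac{\alpha\tau^2}2\|v-\bar v\|^2.\label{eq:model}
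\end{align}
The second step uses $\alpha\|y\|^2+\sigma\|x+y\|^2\ge\frac{\sigma\alpha}{\sigma+\alpha}\|x\|^2$.

Let $\xi_l=v_{l-1}+(v_l-v_{l-1})/\tau$, so that $\xi_0=0$. The choice of $\beta$ gives $\bar v-v_{l-1}=\tau(\xi_{l-1}-\bar v)$. With $w=(1-\tau)\xi_{l-1}+\tau\bar v-v^\star$, it follows that
\[
\xi_l-v^\star=w-\frac h{\alpha\tau},\qquad\bar v-(1-\tau)v_{l-1}-\tau v^\star=\tau w.
\]
Write $\phi_l=\phi(v_l)-\phi(v^\star)$. Adding \eqref{eq:model} at $v_{l-1}$ and at $v^\star$, with weights $1-\tau$ and $\tau$, yields
\[
\phi_l\le(1-\tau)\phi_{l-1}+\tau\langle h,w\rangle-\frac{\|h\|^2}{2\alpha}-\frac{\alpha\tau^3}2\|\bar v-v^\star\|^2.
\]
Moreover,
\[
\frac{\alpha\tau^2}2\|\xi_l-v^\star\|^2=\frac{\alpha\tau^2}2\|w\|^2-\tau\langle h,w\rangle+\frac{\|h\|^2}{2\alpha},
\]
and $\|w\|^2\le(1-\tau)\|\xi_{l-1}-v^\star\|^2+\tau\|\bar v-v^\star\|^2$. Thus $E_l=\phi_l+\frac{\alpha\tau^2}2\|\xi_l-v^\star\|^2$ satisfies $E_l\le(1-\tau)E_{l-1}$. Since $\alpha\tau^2\le\sigma$, we also have $E_0\le2\phi_0$.

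Because $\bx^\star\perp\mc S$, the number $\phi_l$ is the Bregman divergence of $F^*$ between $\bg_l$ and $\bg^\star$. As $F^*$ is convex and $(1/\mu)$-smooth,
\[
\frac\mu2\|\bx_p-\bx^\star\|^2\le\phi_p\le2(1-\tau)^p\phi_0\le e^{-\tau p}\frac{\|\bg^\star\|^2}\mu.
\]
Together with \eqref{eq:gstar}, this completes the proof.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\textbf{Step 1: contraction.} Put $\gamma=1/(6\kappa)$. For $\mathbf z=(x_{i,l})$, define the block-wise maximum norm
\[
\|\mathbf z\|_\gamma=\max_{i}\max_l\gamma^{l-1}\|x_{i,l}\|.
\]
Let $\mc T$ be the synchronous map defined by \eqref{eq:cascade}. Since $\alpha\le w_{ii}/L$, the map $x\mapsto w_{ii}x-\alpha\nabla f_i(x)$ is $(w_{ii}-\alpha\mu)$-Lipschitz. The weights of the neighbors sum to $1-w_{ii}$. The two preceding stages enter with Lipschitz constants at most $2\alpha L$ and $\alpha L$. The Lipschitz constant of $\mc T$ in $\|\cdot\|_\gamma$ is therefore at most
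\[
1-\alpha\mu+\alpha L(2\gamma+\gamma^2)\le1-\alpha\mu/2=:\rho.
\]
Hence $\mc T$ has a unique fixed point $\hat{\mathbf z}$. Since $\|\mc T(0)\|_\gamma\le\alpha\mu R$, we have $\|\hat{\mathbf z}\|_\gamma\le\alpha\mu R/(1-\rho)=2R$.

\textbf{Step 2: asynchronous convergence.} We claim that
\[
\|\mathbf z^k-\hat{\mathbf z}\|_\gamma\le\rho^m\|\mathbf z^0-\hat{\mathbf z}\|_\gamma,\qquad\forall k\ge k_m.
\]
For $m=0$, this follows by induction on $k$. If $k\ge k_{m+1}$, each block of $\mathbf z^k$ was computed from blocks with indices at least $k_m$. So the claim for $m$ implies the claim for $m+1$. This proves convergence and \eqref{eq:rate}.

\textbf{Step 3: the number of epochs.} Both \eqref{eq:tune1} and \eqref{eq:tune2} satisfy $0<\alpha\le1/(2L)$, and in both cases Lemma \ref{lem:gap} bounds the error of the fixed point by $\eps R/2$. If $p'$ stages are used, the bound \eqref{eq:rate} is at most $\eps R/2$ for
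\[
m=\Big\lceil\frac2{\alpha\mu}\big((p'-1)\ln(6\kappa)+\ln(4/\eps)\big)\Big\rceil.
\]
For \eqref{eq:tune1}, we have $p'\le4\bar\ell$ and
\[
1/(\alpha\mu)=\kappa\chi e^{\bar\ell/p}\le5\kappa\chi(e^{\bar\ell/p}-1).
\]
For \eqref{eq:tune2}, we have $\tau\le1/2$, so $1/(\alpha\mu)\le\frac43\kappa\chi\tau^2$. Together with $p'-1\le2\bar\ell/\tau$, this gives $m\le1+8\kappa\ln(6\kappa)\chi\tau\bar\ell$, where
\[
\chi\tau\le2\chi(e^{\bar\ell/p}-1)+\sqrt{2\chi}.
\]
Both cases yield \eqref{eq:upper}.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Step 1 reduces an arbitrary method to two rational functions of degree $p$, and Step 2 bounds the growth of such functions. Step 3 constructs the network for part 1. Steps 4 and 5 treat small and large $p$, and Step 6 treats rings.

All networks below are connected, regular and bipartite. We take $W=(I+\bar A)/2$, where $\bar A$ is the adjacency matrix divided by the degree. Let $\mc U$ be the set of eigenvalues $u\in(-1,1)$ of $\bar A$ that have an eigenvector $b$ with $\max_i|b_i|\le2\|b\|/\sqrt n$. The eigenvalues $\pm1$ also have such eigenvectors.

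\textbf{Step 1: reduction to rational functions.}

\begin{lemma}\label{lem:red}
Suppose that a $p$-vector method reaches accuracy $\eps$ in $T$ epochs on $W$. Then there are a polynomial $Q$ of degree at most $T$ and rational functions $H,K$ with
\begin{equation}\label{eq:QHK}
Q(u)=H(u)-u^{T+1}K(u).
\end{equation}
The functions $H$ and $K$ have a common denominator $q$, and $q$ and both numerators have degree at most $p$. Moreover,
\begin{gather*}
|Q(1)-1|\le6\eps,\qquad|K|\le12\eps\ \text{on }[0,1),\\
|Q|\le6\eps\ \text{and}\ |H|\le6\eps\ \text{on }\mc U.
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Linearization.} Take $d=1$ and $f_i(x)=\frac\mu2(x-b_i)^2$. Then $x^\star$ is the mean of the $b_i$, and $R=\max_i|b_i|$. For $b=0$, all states stay at the equilibrium, and \eqref{eq:goal} forces the output there to be $0$. For a fixed schedule and index $k$, the chain rule shows that $\bx^k$ is differentiable in $b$ at $0$. Replace $b$ by $tb$ in \eqref{eq:goal}, divide by $t$ and let $t\downarrow0$. This shows that the linearized method also satisfies \eqref{eq:goal}.

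Append $b_i$ to the state as a constant coordinate. All edge weights are equal, so anonymity makes the derivatives of $\Psi$ with respect to the messages of different neighbors equal. The linearized method thus has the form
\[
z_i\leftarrow Az_i+UV\sum_j\bar A_{ij}z_j^{s_{ij}^k},\quad z_i^0=b_ig,\quad x_i=h^\top z_i.
\]
Here $V$ is the derivative of the message map. It has $p$ rows, and $U$ has $p$ columns.

\emph{Schedules.} Divide time into rounds of lengths $m_1,\dots,m_t\ge1$, followed by rounds of length one. All nodes update at every step, using the messages from the start of the current round. The delays are bounded and delivery is in order. Induction gives $k_t\le m_1+\dots+m_t$.

If $\bar Ab=ub$, the output after $t$ rounds is $P(u)b$, where
\begin{equation}\label{eq:prod}
P(u)=h^\top M_{m_t}\cdots M_{m_1}g,\quad M_m=A^m+uS_mUV,
\end{equation}
and $S_m=I+A+\dots+A^{m-1}$. An eigenvector with $u\ne1$ has mean zero. Hence, for $t\ge T$ and all round lengths,
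\begin{equation}\label{eq:Pb}
|P(1)-1|\le2\eps,\qquad|P|\le2\eps\ \text{on }\mc U\cup\{-1\}.
\end{equation}

\emph{Averaging over the round lengths.} Consider a sequence that equals $\sum_\lambda\pi_\lambda(m)\lambda^m$ for large $m$, with finitely many distinct $\lambda\ne0$ and polynomials $\pi_\lambda$. Call $\pi_1(0)$ its \emph{constant term}. If the sequence is bounded, its generating function is $O(1/(1-|x|))$ in the unit disc. It then has no poles in the open disc and only simple poles on the circle. So $\pi_\lambda=0$ for $|\lambda|>1$, and $\pi_\lambda$ is constant for $|\lambda|=1$. The Ces\`aro means of a bounded sequence of this form therefore converge to its constant term.

Let $\Pi$ be the spectral projector onto the generalized eigenspace of $A$ for the eigenvalue $1$. Let $G$ equal $0$ on that space and $(I-A)^{-1}$ on the complementary invariant subspace. On the first space,
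\[
A^m=\sum_{j\ge0}\tbinom mj(A-I)^j,\quad S_m=\sum_{j\ge0}\tbinom m{j+1}(A-I)^j.
\]
On the second, $S_m=(I-A^m)(I-A)^{-1}$. The constant terms of $A^m$ and $S_m$ are thus $\Pi$ and $G$. No stability of $A$ is needed for this.

Fix $u\in\mc U\cup\{\pm1\}$. By \eqref{eq:Pb}, the expression \eqref{eq:prod} is bounded in $m_1$ when the other lengths are fixed. Taking its Ces\`aro limit replaces $M_{m_1}$ by $\Pi+uGUV$ and preserves \eqref{eq:Pb}. Repeat this for $m_2,\dots,m_t$. We conclude that, for all $t\ge T$, \eqref{eq:Pb} holds for
\[
P_t(u)=h^\top(\Pi+uGUV)^tg.
\]
Since $\Pi^2=\Pi$ and $\Pi G=0$,
\[
P_t(u)=\sum_{s=0}^{t-1}a_su^s+e_tu^t,
\]
where $a_s=h^\top(GUV)^s\Pi g$ and $e_t=h^\top(GUV)^tg$.

\emph{Removing the last coefficient.} We have
\[
P_{t+1}(u)-P_t(u)=u^t(a_t-e_t+ue_{t+1}).
\]
For $t\ge T$, this has modulus at most $4\eps$ at $u=1$ and at $u=-1$. Hence $|e_{t+1}|\le4\eps$. The polynomials $Q_t(u)=\sum_{s\le t}a_su^s=P_{t+1}(u)-e_{t+1}u^{t+1}$ therefore satisfy
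\begin{equation}\label{eq:Qt}
|Q_t(1)-1|\le6\eps,\quad|Q_t|\le6\eps\ \text{on }\mc U,\quad\forall t\ge T.
\end{equation}
In particular, the $a_s$ are bounded. So $H(u)=\sum_sa_su^s$ converges for $|u|<1$, and $|H|\le6\eps$ on $\mc U$. Summing the series near $u=0$ gives
\[
H(u)=a_0+u\,h^\top GU(I_p-uVGU)^{-1}V\Pi g.
\]
With $q(u)=\det(I_p-uVGU)$, both $q$ and $qH$ are polynomials of degree at most $p$.

Put $Q=Q_T$ and define $K$ by \eqref{eq:QHK}. The polynomial $qH-qQ$ has degree at most $T+p$ and is divisible by $u^{T+1}$. So $qK$ is a polynomial of degree less than $p$. With $\theta_t=Q_t(1)-1$, summation by parts gives
\[
K(u)=-\theta_T+(1-u)\sum_{s\ge0}\theta_{T+1+s}u^s.
\]
By \eqref{eq:Qt}, $|K|\le12\eps$ on $[0,1)$.
\end{proof}

\textbf{Step 2: growth of rational functions.} The next lemma chooses a circle that avoids the poles, in the manner of Cartan's lemma.

\begin{lemma}\label{lem:circle}
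Let $q\ne0$ have degree at most $p$, and let $u_0\in\R$ and $r_0>0$. There is $r\in[r_0,2r_0]$ such that $q$ has no zero on $\Gamma=\{u\in\mathbb C:|u-u_0|=r\}$ and
\begin{equation}\label{eq:den}
|q(u')|\le(2e)^p\Big(1+\frac{|u'-u|}{r_0}\Big)^p|q(u)|
\end{equation}
for all $u\in\Gamma$ and $u'\in\mathbb C$.

Suppose further that $qH$ is a polynomial of degree at most $p$, and that $|H|\le\eta$ on an interval $J\subseteq[u_0-2\Lambda,u_0]$ of length $\Lambda\ge r_0$. Then
\begin{equation}\label{eq:growth}
|H|\le\eta(500\Lambda/r_0)^p\quad\text{on }\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
For a root $\zeta$ of $q$ and $u\in\Gamma$,
\[
\frac{|u'-\zeta|}{|u-\zeta|}\le\Big(1+\frac{|u'-u|}{r_0}\Big)\max\Big\{1,\frac{r_0}{\big|r-|\zeta-u_0|\big|}\Big\}.
\]
The mean over $r\in[r_0,2r_0]$ of the logarithm of the last factor is at most $2\int_0^{1/2}\ln(1/x)\,dx=\ln(2e)$. Sum over the roots and choose an $r$ at which the sum does not exceed its mean. This proves \eqref{eq:den}.

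Bernstein's growth inequality \cite{be} implies that a polynomial of degree at most $p$, bounded by $1$ on $[-1,1]$, has modulus at most $(2|z|+1)^p$ at $z\in\mathbb C$. A point $u\in\Gamma$ is within $3.5\Lambda$ of the midpoint of $J$, and within $4\Lambda$ of every point of $J$. Hence
\[
|(qH)(u)|\le15^p\eta\max_J|q|\le\eta(150e\Lambda/r_0)^p|q(u)|.
\]
This proves \eqref{eq:growth}.
\end{proof}

From now on, put $\eta=24\eps$ and $\ell=\ln(1/(2\eta))$. Since $\eps\le10^{-4}$,
\begin{equation}\label{eq:ell}
|Q(1)|\ge\tfrac12=\eta e^\ell,\quad\ell\ge\tfrac12\ln\tfrac1\eps,\quad e^{\ell/p}\ge\tfrac1{48}\eps^{-1/p}.
\end{equation}

\textbf{Step 3: the network for part 1.} Put $\delta=2/\chi\le1/4$ and $a=1-\delta$. Fix an integer $N\ge16\Phi(p,\chi,\eps)^2$. For $1\le j\le N$, let $E_j$ be an $N\times N$ circulant zero-one matrix with $j$ ones in each row. Define
\[
\bar A_j=\frac1{N+j}\begin{bmatrix}\mathbf1\mathbf1^\top&E_j\\E_j^\top&\mathbf1\mathbf1^\top\end{bmatrix},\qquad u_j=\frac{N-j}{N+j}.
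\]
The vectors $(\mathbf1,\mathbf1)$ and $(\mathbf1,-\mathbf1)$ have eigenvalues $1$ and $u_j$. On their orthogonal complement, $\bar A_j$ has norm at most $j/(N+j)\le1/2$. Let
\[
\bar A=\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes\bigotimes_{j:\,u_j\le a}\bar A_j.
\]
This is the normalized adjacency matrix of a simple regular bipartite graph. Its eigenvalues $\pm1$ are simple, and all others lie in $[-a,a]$. The graph is therefore connected, and $W$ satisfies Assumption \ref{asm:W}. Each $u_j\le a$ has an eigenvector with entries $\pm1$, so it belongs to $\mc U$. Every point of $[0,a]$ is within $2/N$ of such a $u_j$.

Apply Lemma \ref{lem:red}. We may assume that $T\le\Phi(p,\chi,\eps)$, since otherwise there is nothing to prove. Let $M=\max_{[0,a]}|Q|$. Markov's inequality \cite{be} gives $|Q'|\le2T^2M/a$ on $[0,a]$. Thus
\[
M\le6\eps+\frac{4T^2}{aN}M\le6\eps+\frac M3,
\]
and $M\le9\eps$. By \eqref{eq:QHK},
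\begin{equation}\label{eq:small}
|Q|,\ |H|,\ |K|\le\eta\quad\text{on }[0,a].
\end{equation}
The extremal property of the Chebyshev polynomials \cite{be} now gives
\[
|Q(1)|\le\eta\exp\big(T\operatorname{arccosh}(1+2\delta/a)\big)\le\eta e^{3T\sqrt\delta}.
\]
By \eqref{eq:ell},
\begin{equation}\label{eq:cheb}
T\ge\ell/(3\sqrt\delta).
\end{equation}

\textbf{Step 4: the case $\ell/p>16$.} We introduce a parameter $\omega$, equal to $1$ here, so that the argument can be reused in Step 6. Apply Lemma \ref{lem:circle} with $u_0=1$ and
\[
r_0=1000\,\omega\delta e^{-\ell/p}\le\delta.
\]
By \eqref{eq:small}, we may use $J=[1-2\delta,1-\delta]$ for $H$. Hence, on $\Gamma$,
\begin{equation}\label{eq:Hcirc}
|H|\le\eta(500\,\omega\delta/r_0)^p=\eta e^\ell2^{-p}\le1/4.
\end{equation}
For $K$, we use $J=[1-2r_0,1-r_0]\subset[0,1)$ and obtain $|K|\le500^p\eta$ on $\Gamma$. Also, $|u|^{T+1}\le e^{4Tr_0}$ on $\Gamma$.

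Although $H$ and $K$ may have poles inside $\Gamma$, the function $Q$ is a polynomial. The maximum principle and \eqref{eq:QHK} give
\[
\tfrac12\le|Q(1)|\le\tfrac14+500^p\eta\,e^{4Tr_0}.
\]
Thus $\ell\le p\ln1000+4Tr_0\le\ell/2+4Tr_0$, that is,
\begin{equation}\label{eq:smallp}
T\ge\frac{\ell\,e^{\ell/p}}{8000\,\omega\delta}.
\end{equation}

\textbf{Step 5: the case $\ell/p\le16$.} We show that
\begin{equation}\label{eq:largep}
T\ge\frac{\ell^2}{144\,p\delta}.
\end{equation}
Put $r_0=(18p/\ell)^2\delta>\delta$. If $r_0>3/8$, then $\ell/p<30\sqrt\delta$, and \eqref{eq:largep} follows from \eqref{eq:cheb}.

Otherwise, apply Lemma \ref{lem:circle} with $u_0=a$, using $J=[a-r_0,a]$ for both $H$ and $K$. By \eqref{eq:QHK}, on $\Gamma$,
\[
|Q|\le2\cdot500^p\eta\,e^{(T+1)r}\le\eta\,e^{7p+2Tr}.
\]
Since $r\le3/4\le a$, \eqref{eq:small} gives $|Q|\le\eta$ on the radius $[a-r,a]$.

The map $w=\sqrt{(u-a)/r}$ sends the disc bounded by $\Gamma$, slit along this radius, onto the right half of the unit disc. There, the bounded harmonic function $\frac2\pi\arg\frac{1+\mathrm iw}{1-\mathrm iw}$ equals $1$ on the semicircle and $0$ on the diameter. Its value at the image of $u=1$ is $\frac4\pi\arctan\sqrt{\delta/r}$. The maximum principle for the subharmonic function $\ln(|Q|/\eta)$ therefore gives
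\begin{align*}
\ell&\le\frac4\pi\sqrt{\delta/r}\,(7p+2Tr)\\
&\le9p\sqrt{\delta/r_0}+4T\sqrt{\delta r_0}=\frac\ell2+\frac{72\,Tp\delta}\ell.
\end{align*}
This is \eqref{eq:largep}.

We can now finish part 1. By \eqref{eq:ell} and \eqref{eq:cheb}, $T\ge c\sqrt\chi\ln(1/\eps)$. If $\ell/p>16$, then \eqref{eq:ell} and \eqref{eq:smallp} give $T\ge c\chi\eps^{-1/p}\ln(1/\eps)$. If $\ell/p\le16$, then $\eps^{-1/p}-1\le e^{2\ell/p}-1\le C\ell/p$, so \eqref{eq:largep} gives $T\ge c\chi(\eps^{-1/p}-1)\ln(1/\eps)$. In both cases, $T\ge c\,\Phi(p,\chi,\eps)$.

\textbf{Step 6: rings.} Now put $\delta=2\sin^2(\pi/n)\le1/2$ and $u_j=\cos(2\pi j/n)$ for $j=1,\dots,p+1$. The eigenvectors $(\cos(2\pi ij/n))_{i=1}^n$ show that $u_j\in\mc U$. We have $1-u_j\le j^2\delta$ and, for $i\ne j$,
\[
|u_i-u_j|=2\sin\frac{\pi(i+j)}n\,\sin\frac{\pi|i-j|}n\ge\delta.
\]
Repeat Step 4 with $\omega=p^4$. The hypothesis on $\eps$ ensures that $\ell/p>16$ and $r_0\le\delta$. Only the first inequality in \eqref{eq:Hcirc} needs a new proof.

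For $u\in\Gamma$, we have $|u-u_j|\le(2+(p+1)^2)\delta\le6p^2\delta$. Lagrange interpolation of $qH$ at $u_1,\dots,u_{p+1}$, followed by \eqref{eq:den}, gives
\begin{align*}
|H(u)|&\le(p+1)(6p^2)^p\,\eta\max_j\frac{|q(u_j)|}{|q(u)|}\\
&\le\eta(12p^2)^p\Big(\frac{14e\,p^2\delta}{r_0}\Big)^p\le\eta\Big(\frac{500p^4\delta}{r_0}\Big)^p.
\end{align*}
Hence \eqref{eq:smallp} holds with $\omega=p^4$. Since $\delta\le2\pi^2/n^2$, part 2 follows from \eqref{eq:ell}. This completes the proof.

\end{document}
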